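\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{eg}[thm]{Example}

\title{Pure or Unstable with Any Number of Followers:\\ A Generic Dichotomy and Sharp One-Follower Gap Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bulinski, White and Nguyen proved that, against one fixed follower, almost every leader has a unique optimal commitment, which is pure or unstable. We extend this dichotomy to finite games in which any number of followers respond with a mixed Nash equilibrium. Call a Strong Stackelberg Equilibrium (SSE) \emph{unstable} if the leader is harmed by another equilibrium of the followers, or by one follower changing to another best reply. For all follower utilities and almost every leader utility, the SSE is unique, and it is unstable as soon as any player randomizes. We also determine how small the loss can be with one follower. If the leader's payoffs are independent and uniform on $[-W,W]$, the probability of a mixed commitment whose worst best reply costs at most $\delta W$ is at most $2\delta$, whatever the size of the game. For commitments using at least $k\ge2$ actions and fixed $\delta\in(0,1)$, the worst case over followers tends to exactly $(\delta/2)^{k-1}$ as the number of leader actions grows. With three followers, no such bound on the loss holds uniformly in the follower utilities.
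\end{abstract}

\section{Introduction}

In a Stackelberg game a leader announces a possibly randomized strategy, and the other players then respond to it. The usual prediction is the \emph{Strong Stackelberg Equilibrium} (SSE), in which they give the rational response that suits the leader best \cite{CS,vSZ}. For a single follower, von Stengel and Zamir \cite{vSZ} showed that this optimism generically has no effect on the leader's value.

It does matter at the optimal commitment itself. For a leader with two actions, Muthukumar and Sahai \cite{MS} showed that a mixed optimum at a discontinuity of the leader's payoff is not robust to imperfect observation. The closest work to ours is that of Bulinski, White and Nguyen \cite{BWN}. They proved that, for a fixed follower and almost every leader utility, the optimal commitment is unique and is either pure or admits a best reply that harms the leader. They also bounded the probability that the harm is small.

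Both of their proofs take a union over a finite list of candidate commitments, the vertices of the follower's best-reply polytopes. The list can be exponentially long, and its length enters their bound. Moreover, there is no such list when several followers play a Nash equilibrium, as in \cite{vSZ,BCG,CGM}. The optimum can then move continuously with the leader's utility, and one must rule out that it moves in a way that keeps the leader indifferent between two replies. This paper removes both limitations.

\medskip\noindent\textbf{Main results.}
Theorem~\ref{thm:main} proves the dichotomy for any finite number of followers with arbitrary fixed utilities. Instability now means harm from another follower equilibrium or from a single follower's alternative best reply. For one follower each of these is the notion of \cite{BWN}, and for two followers neither can be omitted. The theorem also covers leader utilities that are generic only within a structured class, such as polymatrix utilities.

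The proof rests on Theorem~\ref{thm:sep}. It bounds the probability that a leader with uniformly distributed payoffs is nearly indifferent, at her optimum, between two actions of a follower. The constant is polynomial in the size of the game and independent of the follower utilities.

For one follower and uniform leader payoffs, Theorem~\ref{thm:one} replaces the size-dependent constant of \cite{BWN} by $2$. It also gives the optimal power of $\delta$ for each support size, and the exact worst case in the limit of many leader actions.

\medskip\noindent\textbf{Applications.}
We deduce dichotomies for followers with private types and for followers who correlate their play. We also extend a result of \cite{BWN} on satisfaction games to several followers.

\medskip\noindent\textbf{Related techniques.}
Our estimates are in the spirit of the isolation lemma \cite{MVV} and the winner-gap bounds of \cite{BV}. Those results compare feasible points of a discrete problem, whereas Proposition~\ref{prop:key} allows an arbitrary compact feasible set. Its key step is a finite-difference relative of the monotonicity of the gradient field of a saddle function \cite{Rsaddle}. The one-follower bounds use a theorem of Efron \cite{Efron}.

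\section{Background and statement of the results}

\subsection{Basic setup: one leader and several followers}

Player $0$ is the leader and players $1,\dots,n$ are the followers. Player $i$ has a finite action set $S_i$ and a utility $u_i:S\to\R$, where $S=S_0\times\dots\times S_n$. Utilities are extended multilinearly to mixed strategies.

Write $x\in\Delta(S_0)$ for a commitment and $y=(y_1,\dots,y_n)$ for the followers' mixed strategies. Let $y[i\to a]$ be the result of replacing $y_i$ by the action $a$. The pure best replies of follower $i$ and the followers' equilibria are
\[
B_i(x,y)=\operatorname*{arg\,max}_{a\in S_i}u_i(x,y[i\to a]),\qquad
\NE(x)=\{y:\supp y_i\subset B_i(x,y)\text{ for all }i\ge1\}.
\]
The correspondence $\NE$ has a closed graph, and its values are nonempty by Nash's theorem \cite{Nash}.

\begin{mydef}
An \textbf{SSE} is a pair $(x^*,y^*)$ that maximizes $u_0(x,y)$ subject to $y\in\NE(x)$. The maximum is denoted by $H$. The SSE is \textbf{pure} if $x^*$ and all the $y_i^*$ are pure.
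\end{mydef}

If $n=1$ and the SSE is unique, then $y^*$ is pure, because some action in its support gives the leader at least $H$. In that case purity of the SSE just means purity of $x^*$.

We allow the leader's utility to have structure. Fix a family $\cG$ of subsets of $\{0,\dots,n\}$ that covers all the players. Put $S_G=\prod_{i\in G}S_i$ and let
\begin{equation}\label{eq:structure}
u_0(s)=\sum_{G\in\cG}A_G(s_G),\qquad A_G\in\R^{S_G}.
\end{equation}
We regard $A=(A_G)_{G\in\cG}$ as a point of $\R^d$, where $d=\sum_G|S_G|$. In the \textbf{unrestricted case} the only member of $\cG$ is the set of all players, so $A=u_0$ and $d=|S|$. Families of pairs give polymatrix utilities.

\subsection{Background: the dichotomy for a single follower}

For $n=1$, an SSE is called unstable in \cite{BWN} if some best reply to $x^*$ pays the leader less than $H$. The largest such loss is its gap.

\begin{thm}[Theorems 2.5 and 2.8 of \cite{BWN}]\label{thm:old}
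Let $n=1$ and fix $u_1$. For almost every $u_0\in\R^S$, the optimal commitment is unique, and it is pure or unstable. If $u_0$ is uniform on $[-W,W]^S$, the probability that it is impure with gap at most $\delta W$ is $O(\delta)$, with a constant depending on $|S_0|$ and $|S_1|$.
\end{thm}

\subsection{Stability with several followers}

With one follower, an equilibrium response and a best reply are the same thing. With several followers they differ, and the leader depends on how both are chosen.

\begin{mydef}
An SSE $(x^*,y^*)$ is \textbf{unstable} if $u_0(x^*,y')<H$ for some $y'$ of one of the following kinds:
\begin{itemize}
\item[(U1)] $y'\in\NE(x^*)$;
\item[(U2)] $y'=y^*[i\to a]$ for a follower $i$ and an action $a\in B_i(x^*,y^*)$.
\end{itemize}
Otherwise it is \textbf{stable}. Its \textbf{gap} $\Gamma$ is the maximum of $H-u_0(x^*,y')$ over all $y'$ of these kinds.
\end{mydef}

For $n=1$, either kind alone gives the definitions of \cite{BWN}. Our main result is the following.

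\begin{thm}\label{thm:main}
Fix $n\ge1$, arbitrary follower utilities $u_1,\dots,u_n$, and $\cG$. For Lebesgue almost every $A\in\R^d$, the SSE $(x^*,y^*)$ is unique and falls into one of two cases:
\begin{enumerate}
\item it is pure;
\item it is impure and unstable.
\end{enumerate}
In addition:
\begin{itemize}
\item[(a)] $\sum_{i=1}^n\bigl(|B_i(x^*,y^*)|-1\bigr)\ge|\supp x^*|-1$;
\item[(b)] for each follower $i$, the payoffs $u_0(x^*,y^*[i\to a])$, $a\in S_i$, are pairwise distinct.
\end{itemize}
\end{thm}

The unrestricted case with $n=1$ contains the dichotomy in Theorem~\ref{thm:old}. There, (a) and (b) add that a commitment using $k$ actions has at least $k-1$ harmful pure best replies. When the followers are generic as well, we obtain an extension of \cite[Theorem 2.6]{BWN}.

\begin{corol}\label{cor:generic}
For almost every $(u_0,\dots,u_n)\in(\R^S)^{n+1}$, the unique SSE is stable if and only if it is pure and $\NE(x^*)=\{y^*\}$.
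\end{corol}

\subsection{Quantifying the instability}

Part (b) of Theorem~\ref{thm:main} comes from the following estimate.

\begin{thm}\label{thm:sep}
Fix the follower utilities and $\cG$. Let $A$ be uniform on $[-W,W]^d$ and let $\delta>0$. With probability at least
\[
1-16\,d^2\delta\sum_{i=1}^n\binom{|S_i|}{2},
\]
every SSE satisfies
$|u_0(x^*,y^*[i\to a])-u_0(x^*,y^*[i\to b])|>\delta W$
for all followers $i$ and all distinct $a,b\in S_i$.
\end{thm}

Suppose that this event occurs and that the SSE is unique and impure. Then some follower has two best replies whose values to the leader differ by more than $\delta W$. Since $H$ is the $y_i^*$-average of the payoffs $u_0(x^*,y^*[i\to a])$, we also have $\Gamma\ge\delta W(1-\max_a y_i^*(a))$ for each $i$. With three followers, however, $\Gamma$ itself admits no bound that is uniform in the follower utilities (Proposition~\ref{prop:counter}).

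With one follower much more is true. Take $n=1$ and $|S_0|=N$, and let $u_0$ be uniform on $[-W,W]^S$. Define
\[
P_{N,k}(\delta)=\sup_{S_1,\,u_1}\ \PP\bigl(|\supp x^*|\ge k\text{ and }\Gamma\le\delta W\bigr).
\]
The supremum runs over all finite action sets and all utilities of the follower. By scaling, it does not depend on $W$.

\begin{thm}\label{thm:one}
For $2\le k\le N$ and $0<\delta<1$,
\[
(\delta/2)^{k-1}\le P_{N,k}(\delta)\le C_k\,\delta^{k-1},
\]
where $C_k$ depends only on $k$ and one may take $C_2=2$. For fixed $k$ and $\delta$,
\[
\lim_{N\to\infty}P_{N,k}(\delta)=(\delta/2)^{k-1}.
\]
\end{thm}

The event for $k=2$ is the one in Theorem~\ref{thm:old}. The best absolute constant in that theorem therefore lies between $1/2$ and $2$.

\section{Applications to Bayesian, correlated and satisfaction games}

Suppose first that a profile $\theta$ of follower types is drawn from a fixed prior $\rho$ with finite support. The leader commits without seeing $\theta$. Follower $i$ sees $\theta_i$, and the followers play a Bayes--Nash equilibrium. As usual, we regard each pair $(i,\theta_i)$ of positive probability as a separate follower.

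\begin{corol}
Fix $\rho$ and the follower utilities $u_i(\theta,s)$. For almost every leader utility $u_0(\theta,s)$, the SSE is unique, and it is pure or unstable.
\end{corol}

\begin{proof}
The Bayes--Nash equilibria are the Nash equilibria among the pairs $(i,\theta_i)$. The leader's expected utility has the form \eqref{eq:structure}, with one set $G=\{0,(1,\theta_1),\dots,(n,\theta_n)\}$ for each $\theta\in\supp\rho$ and with $A_G=\rho(\theta)u_0(\theta,\cdot)$. This rescaling preserves null sets, so Theorem~\ref{thm:main} applies.
\end{proof}

Next, let the followers choose from a set $R(x)\subset\Delta(S_1\times\dots\times S_n)$. Assume that $R$ has a closed graph and that $R(x)$ contains the product distributions in $\NE(x)$. Correlated and coarse correlated equilibria are examples.

\begin{corol}
Fix the follower utilities and $R$. For almost every $u_0\in\R^S$, a unique pair $(x^*,\mu^*)$ maximizes $u_0(x,\mu)$ subject to $\mu\in R(x)$. Either some member of $R(x^*)$ pays the leader less, or $\mu^*$ is a Nash equilibrium and the pair is pure or unstable through (U2).
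\end{corol}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:unique} below, applied to $\{x\otimes\mu:\mu\in R(x)\}$. If no member of $R(x^*)$ pays less, then $R(x^*)=\NE(x^*)=\{\mu^*\}$. The pair is then an SSE that is not unstable through (U1), and Theorem~\ref{thm:main} finishes the proof.
\end{proof}

Finally, following \cite{Sat}, replace each follower's utility by the indicator of $u_i(s)\ge U_i$, for given thresholds $U_i$. Let $\widetilde H$ be the leader's value in this satisfaction game. The argument of \cite[Corollary 3.3]{BWN} now extends to several followers.

\begin{corol}
Fix the follower utilities and $\cG$. For almost every $A$, if the SSE of the original game is stable, then $\widetilde H\ge H$ for all thresholds.
\end{corol}

\begin{proof}
By Theorem~\ref{thm:main} the SSE is pure. A nondecreasing transformation of utilities preserves best replies to pure profiles. Hence $y^*$ is still an equilibrium response to $x^*$.
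\end{proof}

\section{Two examples illustrating Theorem~\ref{thm:main}}

These examples show that the theorem fails if either (U1) or (U2) is omitted. Both have two followers, and every action set is $\{0,1\}$. We write $p,q,r$ for the probabilities with which players $0,1,2$ choose action $1$.

\begin{eg}[(U2) is needed]
For $|\lambda|<1$, let
\[
u_0=(1+\lambda)s_0+3s_2(1-s_0),\qquad u_1=s_1(3s_2-1-s_0),\qquad u_2=s_2(1-2s_1).
\]
The followers gain $3r-1-p$ and $1-2q$, respectively, by choosing $1$ over $0$. For every $p$ their pure best replies form a strict cycle, as in matching pennies. Their only equilibrium is $q=1/2$, $r=(1+p)/3$.

The leader receives $1+(1+\lambda)p-p^2$, so $p^*=(1+\lambda)/2$. Thus the optimum takes a continuum of values while the follower utilities stay fixed. There is no second equilibrium, but follower $2$ can change to the best reply $0$, which costs the leader $1-(p^*)^2$. The strict cycle and the interior optimum persist under small changes to all the utilities. So an open set of games has a mixed optimal commitment that is not unstable through (U1).
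\end{eg}

\begin{eg}[(U1) is needed]
Let
\[
u_1=s_1(2s_0-1+2s_2),\qquad u_2=s_2(1-2s_0+2s_1).
\]
If $p\ne1/2$, iterated strict dominance gives $(q,r)=(1,1)$. If $p=1/2$, the equilibria are $(0,0)$ and $(1,1)$.

Let $u_0$ be at sup-distance less than $1/2$ from the function that takes the values $1,2,0$ when $s_1+s_2=0,1,2$, respectively. The SSE is $(p,q,r)=(1/2,0,0)$. Each follower has another best reply, and each of these helps the leader. She is harmed only by the other equilibrium.
\end{eg}

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:sep}}

We start with two standard facts.

\begin{lemma}\label{lem:unique}
Let $K\subset\R^d$ be nonempty and compact. For almost every $A$, the function $\langle A,\cdot\rangle$ has a unique maximizer on $K$.
\end{lemma}

\begin{proof}
Every maximizer is a subgradient at $A$ of the support function of $K$. A finite convex function is differentiable almost everywhere \cite[Theorem 25.5]{Rbook}.
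\end{proof}

\begin{lemma}\label{lem:count}
Whenever the SSE is unique, part (a) of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Write $B_i^*=B_i(x^*,y^*)$. The vectors $\xi$ that are supported in $\supp x^*$ and have coordinate sum zero form a space of dimension $|\supp x^*|-1$. Requiring $u_i(\xi,y^*[i\to a])$ to be constant over $a\in B_i^*$, for each $i$, imposes $\sum_i(|B_i^*|-1)$ linear equations.

If (a) fails, there is a nonzero solution $\xi$. For small $t>0$, both $x^*\pm t\xi$ are then commitments to which $y^*$ is an equilibrium response. One of them pays at least $H$, contradicting uniqueness.
\end{proof}

The next lemma replaces the finite list of candidates used in \cite{BWN}.

\begin{lemma}\label{lem:plane}
Let $Z\subset\R\times[0,1]\times\R$ be nonempty and compact, and let $\tau,\delta>0$. Let $E$ be the set of $(\alpha,\beta)\in\R\times[-\tau,\tau]$ for which $c+\alpha p+\beta m$ has a maximizer $(c,p,m)\in Z$ with $|m+\alpha|\le\delta$. Then $E$ has area at most $4\delta(1+2\tau)$.
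\end{lemma}

\begin{proof}
The set $E$ is closed because $Z$ is compact. Define
\[
g(\alpha,\beta)=\max_{(c,p,m)\in Z}(c+\alpha p+\beta m),\qquad
\Phi(\alpha,r)=\min_{|\beta|\le\tau}\bigl(g(\alpha,\beta)-r\beta\bigr).
\]
Since $g$ is jointly convex, $\Phi$ is convex in $\alpha$. Put $h=2\delta$. From $0\le p\le1$ and $|\beta|\le\tau$ we get
\begin{equation}\label{eq:lip}
0\le\Phi(\alpha+h,r)-\Phi(\alpha,r)\le h,\qquad
|\Phi(\alpha,r+h)-\Phi(\alpha,r)|\le\tau h.
\end{equation}
We will estimate in two ways the second difference
\[
D(\alpha)=2\Phi(\alpha,-\alpha)-\Phi(\alpha,-\alpha+h)-\Phi(\alpha,-\alpha-h).
\]

Fix $\alpha$ and let $E_\alpha=\{\beta:(\alpha,\beta)\in E\}$. Put $\phi(\beta)=g(\alpha,\beta)+\alpha\beta$, and let $\beta_0$ minimize $\phi$ on $[-\tau,\tau]$. Thus $\Phi(\alpha,-\alpha)=\phi(\beta_0)$. If $\beta\in E_\alpha$, with maximizer $(c,p,m)$ as in the statement, then
\[
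\phi(\beta)=c+\alpha p+\beta(m+\alpha),\qquad
\phi(\beta_0)\ge c+\alpha p+\beta_0(m+\alpha).
\]
Hence $\phi(\beta)-\phi(\beta_0)\le\delta|\beta-\beta_0|$.

Let $\beta_1\le\beta_0\le\beta_2$ be the least and greatest points of $E_\alpha\cup\{\beta_0\}$. By definition,
\[
\Phi(\alpha,-\alpha+h)\le\phi(\beta_2)-h\beta_2,\qquad
\Phi(\alpha,-\alpha-h)\le\phi(\beta_1)+h\beta_1.
\]
It follows that
\begin{equation}\label{eq:lower}
D(\alpha)\ge(h-\delta)(\beta_2-\beta_1)\ge\delta\,|E_\alpha|,
\end{equation}
where $|E_\alpha|$ denotes Lebesgue measure.

For the other direction, put $\gamma(\alpha)=\Phi(\alpha,-\alpha+h)-\Phi(\alpha-h,-\alpha)$. Convexity in the first variable gives $2\Phi(\alpha,-\alpha)\le\Phi(\alpha+h,-\alpha)+\Phi(\alpha-h,-\alpha)$, which is the inequality
\[
D(\alpha)\le\gamma(\alpha+h)-\gamma(\alpha).
\]
By \eqref{eq:lip}, $\gamma$ takes values in $[-\tau h,(1+\tau)h]$. So for every $L>0$,
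\[
\int_{-L}^{L}D\le\int_L^{L+h}\gamma-\int_{-L}^{-L+h}\gamma\le h^2(1+2\tau).
\]
Combine this with \eqref{eq:lower} and let $L\to\infty$.
\end{proof}

We pass to higher dimensions by averaging over volume-preserving shears.

\begin{prop}\label{prop:key}
Let $K\subset\R^d$ be nonempty and compact. Let $T:\R^d\to\R^d$ be linear, with $T^2=0$ and $\|TA\|_\infty\le2\|A\|_\infty$ for all $A$. Suppose that some $e\in[-1,1]^d$ satisfies
\[
0\le\langle e,z\rangle\le1\quad\text{and}\quad\langle Te,z\rangle=1\qquad\text{for all }z\in K.
\]
Let $\mathcal N$ be the set of $A$ for which some maximizer $z$ of $\langle A,\cdot\rangle$ on $K$ has $|\langle TA,z\rangle|\le\delta$. If $A$ is uniform on $[-1,1]^d$, then $\PP(A\in\mathcal N)\le16d^2\delta$.
\end{prop}

\begin{proof}
The set $\mathcal N$ is closed. Let $\Psi_{\alpha,\beta}(A)=A+\alpha e+\beta TA$. Since $T$ is nilpotent, this map preserves volume, and its inverse is $A\mapsto(I-\beta T)(A-\alpha e)$.

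Fix $A$, and to each $z\in K$ associate $(c,p,m)=(\langle A,z\rangle,\langle e,z\rangle,\langle TA,z\rangle)$. Then
\[
\langle\Psi_{\alpha,\beta}(A),z\rangle=c+\alpha p+\beta m,\qquad
\langle T\Psi_{\alpha,\beta}(A),z\rangle=m+\alpha.
\]
Let $Q$ be the rectangle $|\alpha|\le1/d$, $|\beta|\le1/(2d)$, which has area $2/d^2$. By Lemma~\ref{lem:plane},
\begin{equation}\label{eq:area}
\operatorname{area}\{(\alpha,\beta)\in Q:\Psi_{\alpha,\beta}(A)\in\mathcal N\}\le4\delta(1+1/d).
\end{equation}

Put $C=[-1,1]^d$ and $C'=(1+1/d)^2C$. For $(\alpha,\beta)\in Q$, the formula for the inverse gives $\Psi_{\alpha,\beta}^{-1}(C)\subset C'$. Therefore
\[
\vol(\mathcal N\cap C)\le\vol\{A\in C':\Psi_{\alpha,\beta}(A)\in\mathcal N\}.
\]
Integrating over $Q$ and using \eqref{eq:area}, we obtain
\[
\frac{2}{d^2}\vol(\mathcal N\cap C)\le4\delta(1+1/d)^{2d+1}\vol(C).
\]
The sequence $(1+1/d)^{2d+1}$ is decreasing and starts at $8$, which gives the claim.
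\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
By scaling we may take $W=1$. For a profile $(x,y)$, let $z(x,y)\in\R^d$ list the distributions that it induces on the sets $S_G$, $G\in\cG$. Then $u_0(x,y)=\langle A,z(x,y)\rangle$. The SSEs correspond to the maximizers of $\langle A,\cdot\rangle$ on the compact set
\begin{equation}\label{eq:K}
K=\{z(x,y):x\in\Delta(S_0),\ y\in\NE(x)\},
\end{equation}
which does not depend on $A$.

Fix a follower $i$ and distinct $a,b\in S_i$. Set $(TA)_G=0$ if $i\notin G$, and otherwise set
\[
(TA)_G(s_G)=A_G(a,s_{G\setminus\{i\}})-A_G(b,s_{G\setminus\{i\}}).
\]
No component of $TA$ depends on $s_i$, so $T^2=0$. Also $\|TA\|_\infty\le2\|A\|_\infty$, and
\[
\langle TA,z(x,y)\rangle=u_0(x,y[i\to a])-u_0(x,y[i\to b]).
\]

Choose $G_0\in\cG$ containing $i$. Let $e_{G_0}$ be the indicator of $s_i=a$, and let the other components of $e$ vanish. Then $\langle e,z(x,y)\rangle=y_i(a)\in[0,1]$. Since $(Te)_{G_0}$ is the constant $1$, we have $\langle Te,z(x,y)\rangle=1$. Now apply Proposition~\ref{prop:key} and take a union bound over $i$ and $\{a,b\}$.
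\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $z$ is injective because $\cG$ covers the players. So Lemma~\ref{lem:unique}, applied to \eqref{eq:K}, gives a unique SSE for almost every $A$, and Lemma~\ref{lem:count} gives (a). Letting $\delta\to0$ in Theorem~\ref{thm:sep}, for each positive integer $W$, gives (b) for almost every $A$.

Fix an $A$ with these properties and assume that the SSE is stable. We must show that it is pure. Write $B_i^*=B_i(x^*,y^*)$.

\emph{The followers do not randomize.} For each $i$, the value $H$ is the $y_i^*$-average of the numbers $u_0(x^*,y^*[i\to a])$, which are distinct by (b). If $y_i^*$ were mixed, some action in its support would give less than $H$. That action is a best reply, contradicting stability under (U2). Hence $y^*=(s_1^*,\dots,s_n^*)$ is pure.

\emph{Their equilibrium is unique.} By stability under (U1), every member of $\NE(x^*)$ forms an SSE with $x^*$. Hence $\NE(x^*)=\{y^*\}$.

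\emph{Their other best replies help the leader.} For $a\in B_i^*\setminus\{s_i^*\}$, stability and (b) give $u_0(x^*,y^*[i\to a])>H$. By continuity, all $(x,y)$ near $(x^*,y^*)$ satisfy
\begin{equation}\label{eq:help}
u_0(x,y[i\to a])\ge u_0(x,y[i\to s_i^*])\qquad\text{for all }i\text{ and all }a\in B_i^*.
\end{equation}

\emph{The leader does not randomize.} Suppose that $x^*$ is mixed. It is then interior to a segment in $\Delta(S_0)$, along which $u_0(\cdot,y^*)$ is affine. So there are commitments $x^\nu\to x^*$ with $x^\nu\ne x^*$ and $u_0(x^\nu,y^*)\ge H$.

Choose $y^\nu\in\NE(x^\nu)$. Every limit point of this sequence lies in $\NE(x^*)$, so $y^\nu\to y^*$. Actions outside $B_i^*$ remain strictly suboptimal near $(x^*,y^*)$, so $\supp y_i^\nu\subset B_i^*$ for large $\nu$. The intermediate profiles
\[
y^{\nu,i}=(y_1^\nu,\dots,y_i^\nu,s_{i+1}^*,\dots,s_n^*),\qquad 0\le i\le n,
\]
also tend to $y^*$. For large $\nu$, apply \eqref{eq:help} at $(x^\nu,y^{\nu,i-1})$ and average over $a$ with weights $y_i^\nu$. This gives $u_0(x^\nu,y^{\nu,i})\ge u_0(x^\nu,y^{\nu,i-1})$ for each $i\ge1$. Consequently
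\[
u_0(x^\nu,y^\nu)\ge u_0(x^\nu,y^*)\ge H.
\]
Thus $(x^\nu,y^\nu)$ is a second SSE, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The set of games for which the assertion fails is semialgebraic, hence measurable. By Fubini's theorem it suffices to fix follower utilities, each with pairwise distinct entries, and to treat almost every $u_0$. The preceding proof gives the ``only if'' direction. Conversely, at a pure profile each follower has exactly one best reply, so (U2) causes no loss. If $\NE(x^*)=\{y^*\}$, neither does (U1).
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

Take $W=1$. We write $u_0$ as a matrix $A$ with $N$ rows and independent columns $A_j$. As in \cite{vSZ}, let $X(j)$ be the polytope of commitments to which $j$ is a best reply. We discard the actions for which it is empty. With $h_j(a)=\max_{x\in X(j)}\langle x,a\rangle$, we have $H=\max_j h_j(A_j)$.

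We use the following form of Efron's theorem \cite{Efron}. Let $V_1,\dots,V_m$ be independent real random variables with log-concave densities. Let $\varphi$ be bounded, measurable and nonincreasing in each coordinate. Then $\mathbb E[\varphi(V_1,\dots,V_m)\mid\sum_iV_i=t]$ has a version that is nonincreasing in $t$.

\begin{lemma}\label{lem:column}
Let $x\in X(l)$, $-1<v\le1$ and $\delta>0$. Let $a$ be uniform on
\[
D_l(v)=\{a\in[-1,1]^N:h_l(a)\le v\}.
\]
Then $\PP(\langle x,a\rangle\ge v-\delta)\le N\delta/(1+v)$. If $\delta\le v$, this probability is also at most $\delta/(2v)$.
\end{lemma}

\begin{proof}
The function $h_l$ is nondecreasing in each coordinate. The set $D=D_l(v)$ contains $[-1,v]^N$, so it has positive volume. Put $Y=\langle x,a\rangle$, and note that $Y\le v$ on $D$.

For the first bound we may assume $\delta<1+v$. Contract $D$ towards $(-1,\dots,-1)$ by the factor $\lambda=1-\delta/(1+v)$. The image lies in $D\cap\{Y\le v-\delta\}$. The probability is therefore at most $1-\lambda^N\le N\delta/(1+v)$.

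For the second bound, first let $a$ be uniform on the whole cube. Then $Y$ has an even, log-concave density $f$, which is therefore nonincreasing on $[0,\infty)$. Average the indicator of $h_l(a)\le v$ over the coordinates with $x_i=0$, and apply Efron's theorem to the variables $x_ia_i$ with $x_i>0$. This shows that $\psi(t)=\PP(a\in D\mid Y=t)$ is nonincreasing.

Conditional on $a\in D$, the density of $Y$ is proportional to $f\psi$. For $t>0$ its value at $t$ is at most its value at $-t$, so it gives mass at most $1/2$ to $[0,v]$. It is nonincreasing on $[0,v]$, so the interval $[v-\delta,v]$ carries at most a fraction $\delta/v$ of that mass.
\end{proof}

\subsection{The upper bounds}

Almost surely the SSE is unique and $H>-1$. The follower then plays a pure action $J$, the unique index maximizing $h_j(A_j)$. The pair $(J,A_J)$ determines $H$, $x^*$ and the set of best replies to $x^*$.

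Up to a null set, $J=j$ is the event that $A_l\in D_l(h_j(A_j))$ for every $l\ne j$. Hence, conditional on $(J,A_J)$, the other columns are independent, and $A_l$ is uniform on $D_l(H)$.

Let $F$ be the event that $|\supp x^*|\ge k$ and $\Gamma\le\delta$. If $|\supp x^*|\ge k$, Lemma~\ref{lem:count} gives at least $k-1$ best replies $l\ne J$. For $F$ to occur, each must satisfy $\langle x^*,A_l\rangle\ge H-\delta$. Lemma~\ref{lem:column} therefore gives
\begin{align}
\PP(F\mid J,A_J)&\le\Bigl(\frac{N\delta}{1+H}\Bigr)^{k-1},\label{eq:always}\\
\PP(F\mid J,A_J)&\le\Bigl(\frac{\delta}{2H}\Bigr)^{k-1}\qquad\text{if }H\ge\delta.\label{eq:high}
\end{align}

For each row $i$, fix a best reply $j(i)$, and put $H_0=\max_iA_{i,j(i)}$. Then $H\ge H_0$, and $U=(1+H_0)/2$ has density $Nu^{N-1}$ on $[0,1]$.

Suppose that $\delta\le1/2$. When $U\ge3/4$ we have $H\ge1/2$, so the right side of \eqref{eq:high} is at most $\delta^{k-1}$. When $U<3/4$, the right side of \eqref{eq:always} is at most $(N\delta/(2U))^{k-1}$. Taking expectations,
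\[
\PP(F)\le\delta^{k-1}\left[1-\Bigl(\frac34\Bigr)^N+\Bigl(\frac N2\Bigr)^{k-1}\frac{N}{N-k+1}\Bigl(\frac34\Bigr)^{N-k+1}\right].
\]
For fixed $k$ the bracket is bounded over $N\ge k$. For $k=2$, the inequality $N^2/(N-1)\le N+2$ bounds it by
\[
1+\frac{2N+1}{4}\Bigl(\frac34\Bigr)^{N-1}\le1+\frac{63}{64},
\]
where the maximum occurs at $N=3$. If $\delta>1/2$, then trivially $\PP(F)\le(2\delta)^{k-1}$. This proves the bound $C_k\delta^{k-1}$, with $C_2=2$.

For any $v\in[\delta,1)$, inequality \eqref{eq:high} also gives
\[
P_{N,k}(\delta)\le\Bigl(\frac{\delta}{2v}\Bigr)^{k-1}+\Bigl(\frac{1+v}{2}\Bigr)^N,
\]
since the last term equals $\PP(H_0<v)$. Letting $N\to\infty$ and then $v\to1$ yields $\limsup_N P_{N,k}(\delta)\le(\delta/2)^{k-1}$.

\subsection{The lower bound}

We construct a follower with many tiny best-reply regions close to the leader's first action.

In $\R^{k-1}$, choose $k$ \emph{outer} points forming a simplex and $L$ \emph{inner} points in its interior. Call all these points $c_j$. Choose them in general position, so that no point of $\R^{k-1}$ is equidistant from $k+1$ of them. Let $V_j$ be the closed Voronoi cell of $c_j$. The inner cells are bounded, so after a translation we may assume that they lie in the open positive orthant.

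Define the linear map
\[
\pi(x)=(x_2,\dots,x_{k-1},\,x_k+\dots+x_N)\in\R^{k-1},
\]
where only the last coordinate is present if $k=2$. For $\eta>0$, give the follower one action for each point $c_j$, with utility
\[
u_1(x,j)=\frac2\eta\langle\pi(x),c_j\rangle-\|c_j\|_2^2.
\]
This is affine in $x$, and $j$ is a best reply exactly when $\pi(x)\in\eta V_j$.

Let $j$ be inner. For small $\eta$, the set $\eta V_j$ lies in the interior of $\pi(\Delta(S_0))$. Every $x\in X(j)$ then uses at least $k$ actions, and
\[
h_j(A_j)=A_{1j}+\eta\max_{w\in V_j}\langle w,\ell_j\rangle,
\]
where
\[
\ell_j=\bigl(A_{2j}-A_{1j},\dots,A_{k-1,j}-A_{1j},\ \max_{i\ge k}A_{ij}-A_{1j}\bigr).
\]
The vector $\ell_j$ has a density, so the maximizer $w_j\in V_j$ is almost surely unique by Lemma~\ref{lem:unique}. Put $I_j=\{l\ne j:w_j\in V_l\}$. This set is determined by $A_j$, does not depend on $\eta$, and has at most $k-1$ elements.

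Consider the first-row entries of the inner columns together with all entries of the outer columns. Let $F_j$ be the event that $A_{1j}$ is strictly the largest of these $L+kN$ entries. Let $F_j'$ be the event that, in addition, $A_{1l}>A_{1j}-\delta$ for all $l\in I_j$. Conditional on $A_j$ and $F_j$, the entries $A_{1l}$ with $l\ne j$ are independent and uniform on $[-1,A_{1j}]$. Therefore
\[
\PP(F_j')\ge\frac{(\delta/2)^{k-1}}{L+kN}.
\]

Fix a matrix in $F_j'$ and let $\eta\to0$. For inner $l$ we have $h_l(A_l)\to A_{1l}$, and for outer $l$ we have $h_l(A_l)\le\max_iA_{il}<A_{1j}$. So eventually $J=j$ and $\pi(x^*)=\eta w_j$, and the set of best replies is $\{j\}\cup I_j$. Since $x_1^*\to1$, eventually $\Gamma<\delta$ and $F$ occurs.

The $L$ events $F_j'$ are disjoint. Fatou's lemma along a sequence $\eta\to0$ now gives
\[
P_{N,k}(\delta)\ge\frac{L}{L+kN}\,(\delta/2)^{k-1}.
\]
Letting $L\to\infty$ completes the proof of Theorem~\ref{thm:one}.\qed

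\section{Counterexamples to uniform bounds for several followers}

The restriction to one follower cannot simply be dropped from Theorem~\ref{thm:one}, even if the constant may depend on the size of the game.

\begin{prop}\label{prop:counter}
There are fixed action sets for a leader and three followers, and a nonempty open set $\mathcal U\subset[-4,4]^S$, with the following property. For each $\eta\in(0,1/2)$ there are follower utilities such that, for all $u_0\in\mathcal U$, every SSE has a mixed commitment and gap at most $2\eta$.
\end{prop}

\begin{proof}
Let $S_0=S_1=S_2=\{0,1\}$ and $S_3=\{-1,0,1\}$. Use $p,q,r$ as in the examples. Put $\xi=(s_0-1/2)/\eta$, and use the same letter for its expectation $(p-1/2)/\eta$. Define
\begin{align*}
u_1&=s_1\bigl[(2+\xi)s_2-\eta(3+2\xi)\bigr],\\
u_2&=s_2\bigl[\eta(3-2\xi)-(2-\xi)s_1\bigr],\\
u_3&=s_3\xi-|s_3|.
\end{align*}
For follower $3$, action $0$ is the only best reply when $|\xi|<1$, and it is not a best reply when $|\xi|>1$. For $|\xi|\le1$, followers $1$ and $2$ play a game of matching-pennies type with the unique equilibrium
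\[
q=\eta\,\frac{3-2\xi}{2-\xi},\qquad r=\eta\,\frac{3+2\xi}{2+\xi}.
\]
Both numbers lie in $[\eta,5\eta/3]$.

Let $\mathcal U$ consist of the utilities $u_0=s_1+s_2-3|s_3|+w(s)$ with $\|w\|_\infty<1/10$. The expectation of $w$ has slope less than $1/5$ in absolute value in each of $p,q,r$.

At $\xi=0$ we have $q=r=3\eta/2$, and the leader receives more than $-1/10$. For $|\xi|>1$ she receives less than $-9/10$. At $|\xi|=1$ her best equilibrium has $s_3=0$ and $\{q,r\}=\{\eta,5\eta/3\}$. Compared with $\xi=0$, the sum $q+r$ has fallen by $\eta/3$. The variables $p,q,r$ have moved by $5\eta/3$ in total, so the expectation of $w$ has risen by less than $\eta/3$.

Every SSE therefore has $|\xi|<1$, and so $0<p<1$. There the followers' equilibrium is unique, and follower $3$ has only one best reply. The leader's payoff increases in each of $q$ and $r$ with slope in $(4/5,6/5)$. The only harmful changes set $q$ or $r$ to zero, and they cost at most $(6/5)(5\eta/3)=2\eta$.
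\end{proof}

The constant in Theorem~\ref{thm:sep} cannot be made independent of $d$ either. Give every player two actions, and let an even number of followers play matching pennies in pairs, so that they always mix uniformly. Take the unrestricted case, where $d=2^{n+1}$. For each of the two pure commitments, the leader's payoff difference between the actions of follower $1$ has mean zero and variance $8W^2/(3d)$. By Chebyshev's inequality, with probability at least $2/3$ both differences have absolute value at most $4W/\sqrt d$. The same then holds at $x^*$. So the coefficient of $\delta$ in any such bound is at least $\sqrt d/6$.

\section{Conclusion}

For any finite number of followers with fixed utilities, and for almost every leader utility, randomization by any player at the SSE exposes the leader to a worse equilibrium or a worse best reply. With one follower and uniform leader payoffs, the probability of a mixed commitment with a small gap has a bound independent of the size of the game, and we found its limiting worst case. With three followers the gap has no bound uniform in their utilities, although the payoff differences in Theorem~\ref{thm:sep} do. We have not determined the best power of $d$ in that theorem, the exact value of $P_{N,k}(\delta)$ for finite $N$, or whether Proposition~\ref{prop:counter} holds with two followers.

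\end{document}
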